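# Worst-Case Convergence Rates of the EB and SURE Hyper-parameter Estimators for the TC Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Chen, Mu and Ljung derived normal limit laws with the common rate $N^{-1/2}$ for the empirical Bayes (EB) and SURE hyper-parameter estimators. For ridge regression, they showed that ill-conditioning separates the two variances by the factor $n^2$, where $n$ is the model order. We determine how far the separation can go for the tuned-correlated (TC) kernel. We assume Gaussian noise, a Gram matrix $\Phi^T\Phi/N$ that converges to $\Sigma\succ0$ at least at rate $N^{-1/2}$, a mild condition on the last two true parameters, and a unique interior minimizer of the limit SURE cost. Then EB always has rate $N^{-1/2}$, whereas the worst-case rate of SURE is exactly $N^{-1/(4n-6)}$ for every $n\ge3$. For odd $n$, this rate occurs with $\operatorname{cond}(\Sigma)$ below an absolute constant. If $\operatorname{cond}(\Sigma)$ is close enough to one and the limit decay parameter is at least $1/2$, the worst-case exponent has order $1/\sqrt n$ instead of $1/n$, and white inputs attain this order.

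## I. INTRODUCTION

Kernel-based regularization estimates an impulse response in two steps. A family of kernels is chosen, and its hyper-parameter is tuned from data. A standard family is the TC kernel [1], and two standard tuning methods are EB and Stein's unbiased risk estimator (SURE).

Mu, Chen and Ljung [2] identified the limits of both estimators and studied their convergence rates. Ju, Chen, Mu and Ljung [3] obtained $\sqrt N$ normal laws for both. They compared the two covariances for ridge regression, where the ratio tends to $n^2$ as the smallest eigenvalue of $\Sigma$ vanishes. Later work treats filtered white noise inputs [4], generalized cross validation [5] and the excess mean square error [6].

The normal laws use the inverse Hessians of the limit costs. The listed assumptions of [3] only require isolated minimizers, and to our knowledge it has not been determined whether these Hessians can be singular for a standard kernel. This raises two questions for the TC kernel:

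1. Can EB and SURE differ in rate even when $\Phi^T\Phi/N$ converges quickly, and by how much?
2. Does the condition number affect the rate itself, in addition to the scale factor?

We show that the Hessian for EB is never singular under our assumptions. In contrast, the minimum of the limit SURE cost can have any even order $d\le2n-2$, and no other, giving the rate $N^{-1/(2d-2)}$. Near these examples, no estimator of the optimal hyper-parameter is uniformly faster. For nearly white regressors and limit decay parameter at least $1/2$, the largest $d$ has order $\sqrt n$. These are worst-case results, attained by specially constructed systems.

That a flat minimum produces a slow, non-Gaussian limit is known in other settings [7], [8]. Our contribution is to determine how flat the minima of EB and SURE can be. The upper bound of order $\sqrt n$ adapts the test polynomial method of Borwein, Erdélyi and Kós [9]. The matching construction adapts the Borsuk argument for the Hobby–Rice theorem [10].

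Sections II and III give the setting. Section IV determines the worst-case rates, and Section V studies the condition number. Section VI gives an explicit example, and Section VII concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## II. Regularized Estimation of the Linear Regression Model

Consider
$$Y=\Phi\theta_0+V,\qquad \Phi\in\mathbb R^{N\times n},\qquad \theta_0=[g_1,\dots,g_n]^T,$$
with $n\ge3$ fixed. For a finite impulse response (FIR) model with input $u$, row $t$ of $\Phi$ is $[u(t-1),\dots,u(t-n)]$. The least squares estimator and the regularized estimator with kernel matrix $P$ are
$$\hat\theta^{\rm LS}=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad \hat\theta^{\rm R}=(\Phi^T\Phi+\sigma^2P^{-1})^{-1}\Phi^TY.$$

**Assumption 1.** *The noise $V\sim\mathcal N(0,\sigma^2I_N)$ is independent of $\Phi$, and $\sigma^2>0$ is known. The matrix $\Phi$ has rank $n$, and $\|\Phi^T\Phi/N-\Sigma\|=O_p(\delta_N)$ with $\Sigma\succ0$ and $\delta_N=O(1/\sqrt N)$.*

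**Assumption 2.** *$g_n\ne0$ and $g_{n-1}\ne g_n$.*

## III. The TC Kernel and Hyper-parameter Estimation

### A. The TC Kernel

The TC kernel is $P_{ij}(\eta)=c\,\alpha^{\max(i,j)}$, with $\eta=(c,\alpha)\in\Omega=(0,\infty)\times(0,1)$. Let $e_1,\dots,e_n$ be the standard basis, and define
$$f_0=e_n,\quad r_0(\alpha)=1-\alpha,\qquad f_j=e_{n-j}-e_{n-j+1},\quad r_j(\alpha)=\alpha^j\quad(1\le j\le n-1).$$
Put $s=1/(c\alpha^n(1-\alpha))$. Then $f_i^TPf_j=0$ for $i\neq j$, and $f_j^TPf_j=1/(sr_j)$. This gives the known factorization (see [11])
$$P^{-1}=sR(\alpha),\qquad R(\alpha)=\sum_{j=0}^{n-1}r_j(\alpha)f_jf_j^T.\tag{1}$$
We use $(s,\alpha)$ as coordinates on $\Omega$, and $x_j=f_j^T\theta_0$ as coordinates of $\theta_0$. Assumption 2 says that $x_0x_1\ne0$.

### B. Hyper-parameter Estimation

Let $M=(P+\sigma^2(\Phi^T\Phi)^{-1})^{-1}$. Up to positive factors and terms free of $\eta$, the costs of EB and of SURE for output prediction are [2], [3]
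$$\begin{aligned}
\mathcal F_{\rm EB}&=(\hat\theta^{\rm LS})^TM\hat\theta^{\rm LS}-\log\det M,\\
\mathcal F_{\rm Sy}&=N(\hat\theta^{\rm LS})^TM(\Phi^T\Phi)^{-1}M\hat\theta^{\rm LS}-2N\operatorname{Tr}\big((\Phi^T\Phi)^{-1}M\big).
\end{aligned}$$
Let $\hat\eta_{\rm EB}$ and $\hat\eta_{\rm Sy}=(\hat c_{\rm Sy},\hat\alpha_{\rm Sy})$ be global minimizers over $\Omega$. Under the assumptions of our theorems, they exist with probability tending to one.

The limit costs are
$$W_b=\theta_0^TP^{-1}\theta_0+\log\det P,\qquad W_y=s^2U(\alpha)-2sT(\alpha),$$
where
$$T(\alpha)=\operatorname{Tr}(\Sigma^{-1}R(\alpha)),\qquad U(\alpha)=\theta_0^TR(\alpha)\Sigma^{-1}R(\alpha)\theta_0.$$
Under Assumption 2, both polynomials are positive on $[0,1]$. For fixed $\alpha$, the minimum of $W_y$ is attained at $s=T/U$ and equals $-1/h(\alpha)$, where
$$h=U/T^2.$$

**Definition 1.** *The pair $(\theta_0,\Sigma)$ is **$d$-flat** if:*

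- *Assumption 2 holds;*
- *$h$ has a unique minimizer $\alpha_y^*$ on $[0,1]$, and $0<\alpha_y^*<1$;*
- *$h-h(\alpha_y^*)$ has a zero of multiplicity exactly $d$ at $\alpha_y^*$.*

*The minimizer of $W_y$ is then denoted by $\eta_y^*$. The pair is **sensitive** if*
$$\beta:=-\frac{(d-1)!}{h^{(d)}(\alpha_y^*)}\,\nabla_{\theta_0}h'(\alpha)\Big|_{\alpha=\alpha_y^*}\ne0 .$$

**Remark 1.** The Hessian of $W_y$ at $\eta_y^*$ is nonsingular exactly when $d=2$. This is the case in which the covariance formula of [3, Theorem 4] is defined.

## IV. Worst-Case Convergence Rates of EB and SURE

**Theorem 1.** *Under Assumptions 1 and 2, $W_b$ has exactly one stationary point $\eta_b^*\in\Omega$. It is the global minimizer, and the Hessian there is positive definite. Moreover, $\sqrt N(\hat\eta_{\rm EB}-\eta_b^*)$ converges to a centered normal law whose covariance is continuous in $\theta_0$.*

**Theorem 2.** *Let Assumption 1 hold and let $(\theta_0,\Sigma)$ be $d$-flat.*

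*(a) The number $d$ is even, $d\le2n-2$, and*
$$\|\hat\eta_{\rm Sy}-\eta_y^*\|=O_p(N^{-1/(2d-2)}).$$

*(b) If the pair is sensitive, this rate is exact:*
$$\lim_{t\downarrow0}\limsup_{N\to\infty}\mathbb P\big(N^{1/(2d-2)}|\hat\alpha_{\rm Sy}-\alpha_y^*|\le t\big)=0.$$

*(c) If $\delta_N=o(1/\sqrt N)$, then, taking the real odd root,*
$$N^{1/(2d-2)}(\hat\alpha_{\rm Sy}-\alpha_y^*)\overset{\mathcal D}{\to}Z^{1/(d-1)},\qquad Z\sim\mathcal N(0,\sigma^2\beta^T\Sigma^{-1}\beta).$$

Every rate allowed by Theorem 2 occurs.

**Theorem 3.** *For every $n\ge3$, every even $d\in[2,2n-2]$ and every $\alpha_0\in(0,1)$, there is a sensitive $d$-flat pair with $\alpha_y^*=\alpha_0$. If $n$ is odd, it can be chosen with $\operatorname{cond}(\Sigma)\le\kappa_1$, where $\kappa_1$ is an absolute constant.*

Hence the worst-case rate of SURE over all pairs in Definition 1 is exactly $N^{-1/(4n-6)}$.

**Remark 2.** The slow rates occur even when $\Phi^T\Phi/N=\Sigma$ for all $N$. Both limit costs have unique interior minimizers in these examples. Thus [3, Theorem 4] needs nonsingularity of the Hessian as a separate hypothesis. The same applies to the bound $O_p(\max(\delta_N,N^{-1/2}))$ for SURE that [3] quotes from [2]. By Theorem 1, EB with the TC kernel needs no such hypothesis.

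The effect also reaches nearby systems and other estimators.

**Corollary 1.** *Let Assumption 1 hold, let $(\theta_0,\Sigma)$ be sensitive and $d$-flat with $d\ge4$, and put $\theta_t=\theta_0+t\beta$.*

*(a) For small $t>0$, the pair $(\theta_t,\Sigma)$ is $2$-flat. If $\delta_N=o(1/\sqrt N)$, the limiting variance of $\sqrt N(\hat\alpha_{\rm Sy}-\alpha_y^*(\theta_t))$ under $\theta_t$ has exact order $t^{-(2d-4)/(d-1)}$ as $t\downarrow0$. The limiting covariance of EB stays bounded.*

*(b) There are $a,b>0$ such that every sequence of estimators $\tilde\alpha_N$ satisfies*
$$\liminf_{N\to\infty}\ \max_{t\in\{0,\,a/\sqrt N\}}\mathbb P_{\theta_t}\big(|\tilde\alpha_N-\alpha_y^*(\theta_t)|\ge bN^{-1/(2d-2)}\big)\ge\tfrac14 .$$

By (a), no function of $n$ and $\operatorname{cond}(\Sigma)$ bounds the variance ratio for the TC kernel, even among systems for which both normal laws hold.

## V. Effects of the Condition Number on the Worst-Case Rate of SURE

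The matrices in Theorem 3 need not be Toeplitz. We next consider the ill-conditioned regime of [3], where one eigenvalue vanishes and the others stay fixed. There, flatness of order $n$ is obtained by choosing the system alone.

**Theorem 4.** *Let $\Sigma_0\succeq0$ have null space spanned by a unit vector $\xi$, with $f_j^T\xi\ne0$ for all $j$. Put $\Sigma_\lambda=\Sigma_0+\lambda\xi\xi^T$. Fix an even $d\in[2,n-1]$ and $\alpha_0\in(0,1)$. For every sufficiently small $\lambda>0$, there is a $\theta_0$ such that $(\theta_0,\Sigma_\lambda)$ is sensitive and $d$-flat with $\alpha_y^*=\alpha_0$.*

**Remark 3.** Theorem 4 covers FIR experiments. The periodic input
$$u(t)=(-1)^t\sqrt n\,\Big(\mathbf 1\{n\text{ divides }t\}-\frac{1-\sqrt\lambda}{n}\Big)$$
gives $\delta_N=1/N$ and $\Sigma=I_n-(1-\lambda)\xi\xi^T$, where $\xi_i=(-1)^i/\sqrt n$.

For nearly white regressors, the worst case is of a different order.

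**Theorem 5.** *There are absolute constants $\kappa_0>1$ and $C_0,c_0>0$ with the following properties.*

*(a) If a $d$-flat pair has $\operatorname{cond}(\Sigma)\le\kappa_0$ and $\alpha_y^*\ge1/2$, then $d\le C_0\sqrt n$.*

*(b) For every even $d\in[2,c_0\sqrt n]$ and every $\alpha_0\in[\exp(-1/n),1)$, there is a $\theta_0$ such that $(\theta_0,I_n)$ is sensitive and $d$-flat with $\alpha_y^*=\alpha_0$.*

Table I collects the results. The rate of EB is $N^{-1/2}$ in every row.

**TABLE I. Worst-case rates of SURE over the pairs in Definition 1**

| Regressors | Largest $d$ | Slowest rate |
|---|---|---|
| arbitrary $\Sigma\succ0$ | $2n-2$ | $N^{-1/(4n-6)}$ |
| $\operatorname{cond}(\Sigma)\le\kappa_1$, $n$ odd | $2n-2$ | $N^{-1/(4n-6)}$ |
| FIR input of Remark 3, $\lambda$ small | between $n-2$ and $2n-2$ | $N^{-\Theta(1/n)}$ |
| $\operatorname{cond}(\Sigma)\le\kappa_0$, $\alpha_y^*\ge1/2$, $n$ large | $\Theta(\sqrt n)$ | $N^{-\Theta(1/\sqrt n)}$ |

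## VI. Numerical Example

This example can be checked in exact arithmetic. Let $n=3$ and
$$\theta_0=\begin{bmatrix}6\\4\\1\end{bmatrix},\qquad \Sigma^{-1}=\begin{bmatrix}16&4&5\\4&4&2\\5&2&3\end{bmatrix},$$
so that $\operatorname{cond}(\Sigma)<18$. Then $T=3+12\alpha^2$ and $U=3-12\alpha+48\alpha^2-48\alpha^3+48\alpha^4$, which gives
$$h(\alpha)=\frac16\left[1+\frac{(2\alpha-1)^4}{(1+4\alpha^2)^2}\right].$$
The pair is $4$-flat, with $\eta_y^*=(16,1/2)$ and $\beta=(9f_0+f_1-6f_2)/96$. If $\Phi^T\Phi=N\Sigma$, then
$$N^{1/6}\big(\hat\alpha_{\rm Sy}-\tfrac12\big)\overset{\mathcal D}{\to}Z^{1/3},\qquad Z\sim\mathcal N\big(0,\tfrac{31}{768}\sigma^2\big).$$
Asymptotically, halving the hyper-parameter error takes $4$ times as much data for EB and $64$ times as much for SURE.

## VII. CONCLUSIONS

For the TC kernel, under Assumption 1 and for the pairs in Definition 1, the two questions have the following answers.

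1. EB always converges at rate $N^{-1/2}$. SURE can be as slow as $N^{-1/(4n-6)}$, and no slower.
2. The condition number affects the worst-case exponent. For $\alpha_y^*\ge1/2$ and odd $n$, its order is $1/\sqrt n$ under a sufficiently small bound on $\operatorname{cond}(\Sigma)$, and $1/n$ under a sufficiently large constant bound.

We have not located the transition between $\kappa_0$ and $\kappa_1$, and our proof gives no explicit value of $\kappa_0$. We also leave open whether Toeplitz matrices attain $d=2n-2$ for every $n$.

## APPENDIX A

Throughout, $C$ denotes a positive constant that may change from line to line.

### A. Localization of the Minimizers

Both costs depend on the data through $\omega=(\theta,A,\varepsilon)$. With $M=(P+\varepsilon A)^{-1}=(I_n+\varepsilon sRA)^{-1}sR$, they are
$$\Psi_b=\theta^TM\theta-\log\det M,\qquad \Psi_y=\theta^TMAM\theta-2\operatorname{Tr}(AM),$$
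evaluated at $\omega_N=(\hat\theta^{\rm LS},N(\Phi^T\Phi)^{-1},\sigma^2/N)$. At $\omega_0=(\theta_0,\Sigma^{-1},0)$ they equal $W_b$ and $W_y$. Conditionally on $\Phi$,
$$\sqrt N(\hat\theta^{\rm LS}-\theta_0)\sim\mathcal N\big(0,\sigma^2N(\Phi^T\Phi)^{-1}\big).\tag{2}$$
Hence $\omega_N-\omega_0=O_p(N^{-1/2})$.

Let $\omega$ be near $\omega_0$, with $\varepsilon\ge0$. By (1), $M$ lies between two fixed positive multiples of $\sum_jm_jf_jf_j^T$, where $m_j=((sr_j)^{-1}+\varepsilon)^{-1}$. The largest $m_j$ is $m_0$ or $m_1$. Assumption 2 therefore gives $\theta^TM\theta\ge\|M\|/C$, and then $\|M\theta\|\ge\|M\|/C$. Consequently
$$\Psi_b\ge\|M\|/C-n\log\|M\|,\qquad \Psi_y\ge\|M\|^2/C-C\|M\|.$$

On any fixed sublevel set of either cost, $\|M\|$ is thus bounded uniformly in $\omega$. For small $\varepsilon$, so is $s=sr_0+sr_1$. For $\Psi_b$ we also obtain $s^n\prod_jr_j\ge\det M\ge1/C$, so the sublevel set lies in a fixed compact subset of $\Omega$. The cost $\Psi_y$ extends continuously to $(s,\alpha)\in[0,C]\times[0,1]$.

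On these compact sets, the costs converge uniformly as $\omega\to\omega_0$. It follows that, if the limit cost has a unique minimizer there and it lies in $\Omega$, then global minimizers over $\Omega$ exist for $\omega$ near $\omega_0$ and converge to it.

### B. Proof of Theorem 1

By (1),
$$W_b=s\sum_jx_j^2r_j-n\log s-\sum_j\log r_j.$$
Its second derivative in $s$ is positive. Its minimum over $s$ is $n\varphi$ plus a constant, where
$$\varphi=\log\sum_jx_j^2\exp(l_j),\qquad l_j=\log r_j-\frac1n\sum_i\log r_i.$$
We have $l_0\to\infty$ as $\alpha\to0$, and $l_1\to\infty$ as $\alpha\to1$. Since $x_0x_1\ne0$, the function $\varphi$ has an interior global minimizer.

In this proof, primes denote derivatives with respect to $-\log\alpha$. With $y=\alpha/(1-\alpha)$,
$$l_0'=\frac{n-1}2+\Big(1-\frac1n\Big)y,\qquad l_0''=-\Big(1-\frac1n\Big)y(1+y),\qquad l_j''=\frac{y(1+y)}n\quad(j\ge1).$$
Let $\pi_j$ be the probability weights proportional to $x_j^2\exp(l_j)$, so that $0<\pi_0<1$. At a stationary point, $\sum_j\pi_jl_j'=0$. Applying the Cauchy–Schwarz inequality to the terms with $j\ge1$ gives
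$$\varphi''=\sum_j\pi_j(l_j')^2+\sum_j\pi_jl_j''\ \ge\ \frac{\pi_0(l_0')^2}{1-\pi_0}-\Big(\pi_0-\frac1n\Big)y(1+y).$$
This is positive if $\pi_0\le1/n$. If $\pi_0>1/n$, it is positive because
$$\frac{\pi_0(l_0')^2}{1-\pi_0}>\frac{\pi_0(l_0')^2}{1-1/n}\ge\pi_0\Big(1-\frac1n\Big)y(1+y)\ge\Big(\pi_0-\frac1n\Big)y(1+y).$$
Every stationary point of $\varphi$ is therefore a nondegenerate minimum, so there is only one. By the Schur complement formula, the Hessian of $W_b$ there is positive definite.

By Subsection A and the implicit function theorem, $\hat\eta_{\rm EB}$ is a smooth function of $\omega_N$ near $\omega_0$. This function does not depend on $A$ when $\varepsilon=0$. The delta method and (2) finish the proof. ∎

### C. Proof of Theorem 2

The polynomial $U-h(\alpha_y^*)T^2$ is nonzero, has degree at most $2n-2$, and is nonnegative on $[0,1]$. Its interior zero $\alpha_y^*$ has multiplicity $d$. Hence $d$ is even and $d\le2n-2$.

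Since $\partial_s^2W_y=2U>0$, the equation $\partial_s\Psi_y=0$ has a unique smooth local solution $s(\alpha,\omega)$. Put $\psi(\alpha,\omega)=\Psi_y(s(\alpha,\omega),\alpha,\omega)$. When $\varepsilon=0$, we have $\psi=-1/h$, with $h$ formed from $\theta$ and $A$.

By Subsection A, any global minimizer has $\alpha=\alpha(\omega)\to\alpha_y^*$ as $\omega\to\omega_0$, and it satisfies $\partial_\alpha\psi=0$. Expanding in $\omega$ gives
$$0=\frac{h'(\alpha)}{h(\alpha)^2}+\nabla_\omega\partial_\alpha\psi(\alpha_y^*,\omega_0)\cdot(\omega-\omega_0)+o(\|\omega-\omega_0\|).$$
Also,
$$h'(\alpha)=\frac{h^{(d)}(\alpha_y^*)}{(d-1)!}(\alpha-\alpha_y^*)^{d-1}(1+o(1)).$$
Therefore, for some linear functional $\ell$,
$$(\alpha(\omega)-\alpha_y^*)^{d-1}=\beta^T(\theta-\theta_0)+\ell(A-\Sigma^{-1},\varepsilon)+o(\|\omega-\omega_0\|).\tag{3}$$
At $\omega=\omega_N$, this reads
$$\sqrt N(\hat\alpha_{\rm Sy}-\alpha_y^*)^{d-1}=\sqrt N\beta^T(\hat\theta^{\rm LS}-\theta_0)+Z_N'+o_p(1),$$
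where $Z_N'=O_p(\sqrt N\delta_N+N^{-1/2})$ depends only on $\Phi$.

Part (a) follows, because $s(\alpha,\omega)$ is smooth. By (2), the first two terms on the right have a conditionally Gaussian sum whose variance tends in probability to $\sigma^2\beta^T\Sigma^{-1}\beta$. If $\beta\ne0$, its conditional density is bounded by a constant with probability tending to one, which proves (b). If $\delta_N=o(1/\sqrt N)$, then $Z_N'=o_p(1)$, and the continuous mapping theorem proves (c). ∎

### D. Proof of Theorem 3

We prescribe $T$ and $U$, and then construct a pair that realizes them.

**Step 1: the polynomials.** Let $\nu$ be the largest even number not exceeding $n-1$, and let $\gamma>0$ be small. For $0\le j\le\nu$, let the coefficient of $\alpha^j$ in $T$ be $1$ if $j$ is even and $0.01$ if $j$ is odd. If $n$ is even, add the term $\gamma\alpha^{n-1}$. Put
$$U=T^2+\gamma(\alpha-\alpha_0)^d(1+\alpha)^{2n-2-d}=\sum_kq_k\alpha^k.$$
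Then $U/T^2$ has the unique minimizer $\alpha_0$ on $[0,1]$, of order $d$. With $\tau_j=1+\min(j,\nu-j)$, the coefficients up to degree $2\nu$ at $\gamma=0$ are
$$q_{2j}=\tau_j+10^{-4}(\tau_j-1),\qquad q_{2j+1}=0.02\min(\tau_j,\tau_{j+1}).\tag{4}$$

**Step 2: a Gram matrix for $U$.** Call the multiples of $4$ in $[4,\nu-2]$ *omitted*. Let $J$ consist of the other indices in $\{0,\dots,n-1\}$. Define a symmetric matrix $G$ indexed by $J$ as follows, with all other entries zero:

- For $j\in J$, set $G_{jj}=q_{2j}$.
- For omitted $j$, set $G_{j-1,j+1}=q_{2j}/2$.
- For $0\le j\le n-2$, set $G_{j,j+1}=q_{2j+1}/2$ if $j,j+1\in J$. Otherwise set $G_{j-1,j+2}=q_{2j+1}/2$.

Then $\sum_{i,j\in J}G_{ij}\alpha^{i+j}=U(\alpha)$.

Normalize $G$ to have unit diagonal, and first consider indices up to $\nu$ at $\gamma=0$. An omitted $j$ has $\tau_j\ge3$. By (4), an entry at distance $2$ from the diagonal is thus at most $1.0001\tau_j/(2\tau_j-2)<0.751$, and each row has at most one such entry. Entries at distances $1$ and $3$ are at most $0.01$ and $0.02$, respectively. The off-diagonal row sums are therefore below $0.82$.

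If $n$ is even, the additional last row has $G_{n-1,n-1}=\gamma+\gamma^2$ and $G_{n-2,n-1}=O(\gamma)$. Its normalized off-diagonal entry is $O(\sqrt\gamma)$. For small $\gamma$, the normalized matrix thus has all its eigenvalues in $[0.1,1.9]$ in both cases.

Choose vectors $(a_j)_{j\in J}$ with Gram matrix $G$. Set $a_1'=a_0+a_1$, and $a_j'=a_j$ otherwise. Then $\sum_Jr_ja_j'=\sum_J\alpha^ja_j$ has squared norm $U$.

Write $T=\sum_jb_jr_j$. Here $b_1=1.01$, and every other $b_j$ is the coefficient of $\alpha^j$ in $T$. Define
$$x_j=\|a_j'\|/\sqrt{b_j},\qquad z_j=a_j'/x_j\qquad(j\in J),$$
and $x_j=0$ for omitted $j$. Assumption 2 holds.

The numbers $\|a_0\|^2$ and $\|a_1\|^2$ are close to $1$ and $2$. Hence the Gram matrix of the unit vectors $z_j/\sqrt{b_j}$ has its eigenvalues between two positive absolute constants. In particular, the Gram matrix of $(z_j)_{j\in J}$ is at most $KI$ for an absolute constant $K\ge1$.

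**Step 3: the omitted indices.** Put $\rho=1/(12K)$. For omitted $j$, take orthonormal vectors $o_j$ orthogonal to all $a_i$. Write $p_j=z_0+\dots+z_j$ and $p_{-1}=0$. For omitted $j$, in increasing order, define
$$z_j=-\rho p_{j-1}+\tilde z_j,\qquad \tilde z_j=\sqrt{1-\rho^2\|p_{j-1}\|^2}\;o_j .$$
Then $\|z_j\|^2=1=b_j$. For $j\in J$, set $\tilde z_j=z_j$.

We have $p_j=\mu_jp_{j-1}+\tilde z_j$, where $\mu_j=1-\rho$ for omitted $j$ and $\mu_j=1$ otherwise. So $p_j=\sum_{i\le j}\Gamma_{ji}\tilde z_i$, with $\Gamma_{ji}=\mu_{i+1}\cdots\mu_j$. Each power of $1-\rho$ occurs at most six times in a row or column of $\Gamma$. All row and column sums are therefore at most $6/\rho$, and
$$\|\Gamma\|\le6/\rho,\qquad\|\Gamma^{-1}\|\le2 .$$
By induction, $\|p_j\|^2\le K\sum_i\Gamma_{ji}^2\le6K/\rho$. The square roots are thus well defined, and $1/2\le\|\tilde z_j\|^2\le1$ for omitted $j$.

It follows that the Gram matrix of $(p_j)$ is positive definite. If $n$ is odd, then all $b_j\ge0.01$, and its condition number is bounded by an absolute constant.

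Define $\Sigma$ by $e_{n-i}^T\Sigma^{-1}e_{n-j}=\langle p_i,p_j\rangle$. Then $f_i^T\Sigma^{-1}f_j=\langle z_i,z_j\rangle$, so
$$\operatorname{Tr}(\Sigma^{-1}R)=\sum_jb_jr_j=T,\qquad \theta_0^TR\Sigma^{-1}R\theta_0=\Big\|\sum_jr_jx_jz_j\Big\|^2=U.$$

**Step 4: sensitivity.** The only nonzero entries in row $0$ of $G$ are $q_0\approx1$ and $q_1/2\approx0.01$. With $\Sigma$ fixed,
$$\frac{\partial h}{\partial x_0}=\frac{2(1-\alpha)(q_0+q_1\alpha/2)}{x_0T^2}.$$
On $(0,1)$ the numerator is positive with negative derivative, and $T$ is increasing. Hence $\partial h'/\partial x_0<0$, and $\beta\ne0$. ∎

### E. Proof of Corollary 1

Put $\Delta_t=(t\|\beta\|^2)^{1/(d-1)}$. By (3) with $\omega=(\theta_t,\Sigma^{-1},0)$, every minimizer of $h(\cdot\,;\theta_t)$ equals $\alpha_y^*+\Delta_t(1+o(1))$.

On $[\alpha_y^*+\Delta_t/2,\alpha_y^*+2\Delta_t]$ we have $h''(\cdot\,;\theta_t)=h''(\cdot\,;\theta_0)+O(t)$. This is positive and of exact order $\Delta_t^{d-2}$, since $t=o(\Delta_t^{d-2})$. So the minimizer is unique and nondegenerate. At this minimizer, $\nabla_\theta h'$ tends to a nonzero vector as $t\downarrow0$. Theorem 2(c) and Theorem 1 now give (a).

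For (b), take $a=\sigma/\sqrt{\beta^T\Sigma\beta}$ and $t=a/\sqrt N$. Given $\Phi$, the total variation distance between the laws of $Y$ under $\theta_0$ and $\theta_t$ is at most $t\|\Phi\beta\|/(2\sigma)$. This tends to $1/2$ in probability. The two error probabilities of any test therefore sum to at least $1/2-o(1)$. Following Le Cam's two-point method, apply this to the test that selects the target nearer to $\tilde\alpha_N$. The targets differ by $\Delta_t(1+o(1))$, which has order $N^{-1/(2d-2)}$. ∎

### F. Proof of Theorem 4

Scaling $\Sigma^{-1}$ only multiplies $h$ by a constant. We may therefore replace $\Sigma_\lambda^{-1}$ by $\xi\xi^T+\lambda\Sigma_0^+$, where $\Sigma_0^+$ is the pseudoinverse. Then $T$ and $U$ are defined for all real $\lambda$. At $\lambda=0$,
$$T=T_0:=\sum_j(f_j^T\xi)^2r_j,\qquad U=B_\theta^2,\qquad B_\theta:=\sum_j(f_j^T\xi)(f_j^T\theta)r_j.$$
Here $T_0>0$ on $[0,1]$. The map $\theta\mapsto B_\theta$ is a linear bijection onto the polynomials of degree at most $n-1$, and $B_\xi=T_0$. Choose $\bar\theta$ with
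$$B_{\bar\theta}=T_0+\gamma(\alpha-\alpha_0)^d.$$
For small $\gamma>0$, the vector $\bar\theta$ is near $\xi$ and satisfies Assumption 2.

The function $\varphi(\alpha;\theta,\lambda)=\sqrt U-T$ is smooth near $[0,1]\times\{(\bar\theta,0)\}$, and it equals $B_\theta-T_0$ at $\lambda=0$. The $d$ equations
$$\partial_\alpha^i\varphi(\alpha_0;\theta,\lambda)=0,\qquad0\le i<d,$$
hold at $(\bar\theta,0)$, where their Jacobian in $\theta$ has rank $d$. By the implicit function theorem, they have solutions $\theta(\lambda)\to\bar\theta$ as $\lambda\to0$.

By Taylor's formula, $\varphi(\alpha;\theta(\lambda),\lambda)/(\alpha-\alpha_0)^d\to\gamma$ uniformly on $[0,1]$. Since $\sqrt h=1+\varphi/T$, the pair is $d$-flat with minimizer $\alpha_0$ for small $\lambda>0$.

At $\lambda=0$, the derivative of $(\sqrt h)'(\alpha_0)$ in $\theta$ is the nonzero functional $v\mapsto(B_v/T_0)'(\alpha_0)$. It stays nonzero for small $\lambda$. At a stationary point, $\nabla_\theta h'=2\sqrt h\,\nabla_\theta(\sqrt h)'$, so the pair is sensitive. ∎

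### G. Proof of Theorem 5(a)

With $x_n=0$, the entries of $w(\alpha)=R(\alpha)\theta_0$, read from last to first, are
$$w_0=(1-\alpha)x_0-\alpha x_1,\qquad w_j=\alpha^j(x_j-\alpha x_{j+1})\quad(1\le j\le n-1).\tag{5}$$
For $\Sigma=I_n$, the polynomials $T$ and $U$ become
$$T_I=1+\alpha+2\alpha^2+\dots+2\alpha^{n-1},\qquad U_I=\sum_jw_j^2=\sum_kq_k\alpha^k.\tag{6}$$
In particular, $q_4=2x_2^2$, $q_5=-2x_2x_3$ and $q_6=2x_3^2$, so
$$q_5^2=q_4q_6.\tag{7}$$
For $n\ge7$, the corresponding coefficients of $T_I^2$ are $12,16,20$, which violate (7). We show that too much flatness would force $(q_4,q_5,q_6)$ to approach these values.

Suppose that (a) fails. Then there is a sequence of flat pairs with
$$\kappa:=\operatorname{cond}(\Sigma)\to1,\qquad\alpha_0:=\alpha_y^*\ge1/2,\qquad d/\sqrt n\to\infty.$$
Since $d\le2n-2$, also $n\to\infty$. Rescale $\Sigma$ and $\theta_0$ so that $I_n\preceq\Sigma^{-1}\preceq\kappa I_n$ and $h(\alpha_0)=1$. We may assume $\kappa\le2$. Put
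$$E(z)=U(\alpha_0z)-T(\alpha_0z)^2=\sum_{k=0}^{2n-2}E_kz^k,\qquad\mu=\max_{1/2\le r\le1}|E(r)|.$$
The polynomial $E$ has a zero of multiplicity $d$ at $1$. All constants below are absolute.

**Step 1: coefficient bounds.** Since $f_j^T\Sigma^{-1}f_j\le2\|f_j\|^2$, we have $|T(\zeta)|\le4/(1-|\zeta|)$ for $|\zeta|<1$. The same bound holds for $T_I$.

Let $|z|=r\in[1/2,1)$, and put $\alpha_1=\alpha_0r$ and $\alpha_2=\alpha_0(1+r)/2$. By (5), $w_j(\alpha)$ is $\alpha^j$ times an affine function. Interpolating that function at $\alpha_1$ and $\alpha_2$ gives
$$|w_j(\alpha_0z)|\le\frac4{1-r}\big(|w_j(\alpha_1)|+|w_j(\alpha_2)|\big).$$
Also $\|w(\alpha_i)\|^2\le U(\alpha_i)\le T(\alpha_i)^2+\mu$ for $i=1,2$. Therefore
$$\|w(\alpha_0z)\|^2\le C(1+\mu)(1-r)^{-4}.\tag{8}$$
Since $|U|\le2\|w\|^2$, a bound of the same form holds for $|E(z)|$. Cauchy's estimate with $r=1-1/(k+2)$ yields
$$|E_k|\le C(1+\mu)(k+1)^4.$$

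**Step 2: $\mu\to0$.** Let $m=\lfloor d/12\rfloor$, and define $G_0$ by
$$G_0(2n\sin^2\phi)=\frac{\sin((2m+1)\phi)}{(2m+1)\sin\phi}.$$
This is a polynomial of degree $m$ with only positive zeros, and $G_0(0)=1$. For $0<x\le2n$,
$$|G_0(x)|\le\frac{\epsilon}{\sqrt x},\qquad\epsilon=\frac{\sqrt{2n}}{2m+1}\to0.$$
Lemma 1 with $G=G_0^{12}$ gives
$$\mu\le C(1+\mu)\epsilon^{12}\sum_{k\ge0}(k+1)^{-2}.$$
Hence $\mu\to0$.

**Step 3: contradiction.** On $[0,1]$ we have $U/\kappa\le U_I\le U$ and $T/\kappa\le T_I\le T$. So the polynomials $U_I(\alpha_0z)-T_I(\alpha_0z)^2$ tend to zero at each $z\in[1/2,1)$. By (8), they are locally uniformly bounded in the unit disc. Vitali's theorem shows that each of their coefficients tends to zero. Since $\alpha_0\ge1/2$, we obtain $(q_4,q_5,q_6)\to(12,16,20)$. This contradicts (7). ∎

### H. Proof of Theorem 5(b)

We find $\theta_0$ such that $U_I-T_I^2$ vanishes to order $d$ at $\alpha_0$ and has exactly $d$ sign changes in its coefficients.

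Put $L=2n-2$ and $\tau_k=1+\min(k,L-k)$. By (6), the coefficients $t_k$ of $T_I^2$ satisfy $\tau_k\le t_k\le4\tau_k$. Write $x_j=(-1)^jy_j$. By (5),
$$q_0=y_0^2,\qquad q_1=2y_0(y_1-y_0),\qquad q_2=(y_1-y_0)^2+y_1^2,$$
$$q_{2j+1}=2y_jy_{j+1}\quad(j\ge1),\qquad q_{2j}=2y_j^2\quad(j\ge2).$$
In this proof, $E_k=q_k-t_k$.

**Step 1: systems from sign functions.** Let $\chi:[-1,L+1]\to\{\pm1\}$ be a step function. For $0\le j\le n-1$, let $\vartheta_j$ be the fraction of the *cell* $[2j-1,2j+1]$ on which $\chi=1$. Set
$$y_0=5\sqrt3\,\vartheta_0,\qquad y_j=10\sqrt{\tau_{2j}}\,\vartheta_j\quad(j\ge1).$$
The sequence $\tau_k$ is concave, so $|q_k|\le200\tau_k$ and $|E_k|\le204\tau_k$.

The coefficient $q_k$ depends only on the values of $\chi$ within distance $3$ of $k$. If these are all $1$, then $q_k\ge75\tau_k$. If they are all $-1$, then $q_k=0$. Thus
$$\chi(k)E_k\ge\tau_k\quad\text{if no jump of $\chi$ lies within distance $3$ of $k$.}\tag{9}$$

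**Step 2: a positivity claim.** Let $\mathcal I$ be a closed interval of length at most $8$, possibly empty. Let $p\not\equiv0$ be a polynomial of degree less than $d$. Suppose that, outside $\mathcal I$, we have $\chi p\ge0$ and $p$ vanishes at every jump of $\chi$. We claim that, if $c_0$ is small enough,
$$\sum_{k=0}^LE_k\alpha_0^kp(k)>0.\tag{10}$$

Put $\Pi(x)=(x+1)(L+1-x)p(x)/(2n)$. Then $|\Pi(k)|\le\tau_k|p(k)|\le2|\Pi(k)|$. Let $\mathcal A=\int|\Pi|$ and $\mathcal B=\int|\Pi'|$, both taken over $[-1,L+1]$. By Lemma 2,
$$\mathcal B\le C(d+1)^2\mathcal A/n\le Cc_0^2\mathcal A.$$
Since $\Pi(-1)=0$, we have $\max|\Pi|\le\mathcal B$ and $\sum_k|\Pi(k)|\ge\mathcal A-\mathcal B$.

Call $k$ *bad* if it lies within distance $3$ of $\mathcal I$ or of a jump. At most $15$ integers are within distance $3$ of $\mathcal I$. Every other bad $k$ is within distance $3$ of a zero of $\Pi$, so $|\Pi(k)|$ is at most the integral of $|\Pi'|$ over $[k-3,k+3]\cap[-1,L+1]$. Hence
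$$\sum_{k\text{ bad}}|\Pi(k)|\le15\mathcal B+6\mathcal B=21\mathcal B.$$
By (9) and $\exp(-2)\le\alpha_0^k\le1$, the sum in (10) is at least
$$\exp(-2)(\mathcal A-22\mathcal B)-408\cdot21\,\mathcal B.$$
This is positive for a small absolute constant $c_0$.

**Step 3: solving the moment equations.** Let $z=(z_0,\dots,z_d)$ be a unit vector with $z_0\ge0$. Divide $[-1,L+1]$ into consecutive intervals of lengths $2nz_i^2$, and let $\chi_z=\operatorname{sign}z_i$ on interval $i$. The map
$$F(z)=\Big(\sum_kE_k\alpha_0^kk^i\Big)_{i=0}^{d-1}\in\mathbb R^d$$
is continuous on this hemisphere, which is a $d$-dimensional ball.

On the boundary $z_0=0$, the function $\chi_z$ has at most $d-1$ jumps. Choose $p$ with simple zeros exactly at these jumps and with $\chi_zp\ge0$. Identify $p$ with its coefficient vector. Then (10) gives
$$\langle F(z),p\rangle>0>\langle F(-z),p\rangle.$$
So $F(z)-tF(-z)$, $0\le t\le1$, is a homotopy without zeros from the boundary values of $F$ to an odd map. By Lemma 3, $F(z)=0$ for some $z$. Fix this $z$. Then $U_I-T_I^2$ has a zero of multiplicity at least $d$ at $\alpha_0$.

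**Step 4: the jumps are separated.** Since $F(z)=0$, no polynomial can satisfy the hypotheses of (10) for $\chi_z$. This has three consequences.

- There are exactly $d$ jumps. Otherwise, choose $p$ as in Step 3.
- Consecutive jumps are more than $8$ apart. Otherwise, let $\mathcal I$ join two such jumps, and let $p$ have its zeros at the other $d-2$ jumps.
- Every jump is more than $8$ from both endpoints. Otherwise, let $\mathcal I$ join an endpoint to its nearest jump, and let $p$ have its zeros at the other $d-1$ jumps.

In particular, $z_0>0$ and $\vartheta_0=\vartheta_1=1$. So Assumption 2 holds and $E_0>0$.

**Step 5: global minimality.** Consider a jump in cell $j$, say from $1$ to $-1$. The opposite case is symmetric. By Step 4, $\vartheta_{j-1}=1$ and $\vartheta_{j+1}=0$, so $E_{2j-2}>0>E_{2j+1}$.

If $E_{2j}\ge0$, then $200\vartheta_j^2\ge1$. In that case
$$q_{2j-1}\ge100\vartheta_j\tau_{2j-1}>4\tau_{2j-1},$$
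so $E_{2j-1}>0$. Each jump therefore produces exactly one sign change in $(E_k)$. All remaining coefficients depend only on cells with a common constant sign, and they have that sign.

The sequence $(E_k)$ thus has exactly $d$ sign changes. By Descartes' rule of signs, $\alpha_0$ is the only positive zero of $U_I-T_I^2$, and its multiplicity is exactly $d$. Since $E_0>0$ and $d$ is even, $h>1$ on $[0,1]\setminus\{\alpha_0\}$. The pair is $d$-flat.

Finally, $y_1=2y_0$, so $w_0=y_0(1+\alpha)$ and
$$\frac{\partial h}{\partial x_0}=\frac{2y_0(1-\alpha^2)}{T_I^2}.$$
This has a negative derivative on $(0,1)$, so the pair is sensitive. ∎

## APPENDIX B

### A. Polynomials with a Multiple Zero

**Lemma 1.** *Let $E(z)=\sum_kE_kz^k$ be a polynomial with a zero of multiplicity at least $d$ at $1$. Let $G$ be a polynomial of degree $m\in[1,d]$ with only positive zeros and $G(0)=1$. Then*
$$r|E(r)|\le\sum_k|E_k|\,|G(k+1)|\qquad(0<r\le1).$$

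*Proof.* Let $p$ be the Hermite interpolant of $f(x)=r^x$ at the zeros $\zeta_1,\dots,\zeta_m$ of $G$. Since $\deg p<d$, we have $\sum_kE_kp(k+1)=0$. In terms of divided differences,
$$f(x)-p(x)=f[\zeta_1,\dots,\zeta_m,x]\prod_i(x-\zeta_i).$$
Each $(-1)^if^{(i)}$ is nonnegative and nonincreasing. By the Hermite–Genocchi formula, $|f[\zeta_1,\dots,\zeta_m,x]|$ is nonincreasing in $x$. So, for $x\ge0$,
$$|f(x)-p(x)|\le|G(x)|\,|f(0)-p(0)|.$$
At $x=0$, all terms of Newton's interpolation formula and its remainder are nonnegative, and they sum to $1$. Hence $|f(0)-p(0)|\le1$. The result follows from $rE(r)=\sum_kE_k(f-p)(k+1)$. ∎

### B. Markov's Inequality in $L^1$

**Lemma 2** ([12]). *There is an absolute constant $C$ such that $\int_{-1}^1|p'|\le Cm^2\int_{-1}^1|p|$ for every polynomial $p$ of degree at most $m$.*

### C. Borsuk's Theorem

**Lemma 3** (see [13, Section 4]). *Let $F$ be a continuous map from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$. If its restriction to the unit sphere is homotopic in $\mathbb R^d\setminus\{0\}$ to an odd map, then $F$ has a zero.*
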